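# FORWARD-BACKWARD SPLITTING FOR STRONGLY MONOTONE INCLUSIONS AT THE ASYMPTOTIC RATE OF THE BEST METRIC AND LINEAR SHIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate estimates for forward-backward splitting depend on a metric and on how linear terms are divided between the two mappings. We consider $0\in T_1(x)+T_2(x)$ in $\mathbb R^n$ with $T_1$ Lipschitz continuous, $T_2$ maximal monotone and the sum strongly monotone. A reflected forward-backward method is given that is told no constants and has asymptotic R-linear factor at most $\sqrt{1+\sigma^2/4}-\sigma/2$ per evaluation of $T_1$. Here $\sigma$ is the local ratio of the strong monotonicity constant of the sum to the Lipschitz constant of $T_1-K$. The bound holds simultaneously for all metrics and all admissible shifts $K$, including the monotone ones, from any prescribed linear space of matrices that contains the identity and permits exact backward steps. This improves the factor $1/\sqrt{1+\sigma^2}$ of Chen and Rockafellar, which concerns one given metric and its multiples as shifts. The matrices are found by occasional determinant maximization, whose arithmetic cost is not counted. Among deterministic methods with boundedly many backward steps per evaluation, the factor is worst-case optimal as the dimension grows. If $T_1$ is also required to be monotone, its logarithm is optimal within a factor of two.

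**Key words.** Forward-backward splitting, monotone inclusions, variational inequalities, variable metric methods, linear convergence, lower complexity bounds

**AMS subject classifications.** 47H05, 65K15, 90C25, 90C60

## 1. INTRODUCTION.

Many problems of optimization and equilibrium ask for a point $\bar x\in\mathbb R^n$ with
$$0\in T(\bar x),\qquad T=T_1+T_2, \tag{1.1}$$
where $T_1$ is single-valued and Lipschitz continuous and $T_2$ is maximal monotone. Variational inequalities are the case where $T_2$ is a normal cone mapping. A forward-backward iteration with a positive definite implementation matrix $M$ determines $x_k$ from
$$0\in T_1(x_{k-1})+M[x_k-x_{k-1}]+T_2(x_k). \tag{1.2}$$
It takes one *evaluation* of $T_1$ and one *backward step*, that is, one application of $(M+T_2)^{-1}$.

Two choices govern its speed. One is a symmetric, positive definite matrix $H$, which gives the norm $\|x\|_H=\langle x,Hx\rangle^{1/2}$. The other is a matrix $K$, which we call a *shift*, used to rewrite the splitting as $(T_1-K)+(T_2+K)$. Suppose that $T-\mu(H)H$ is monotone and that $\kappa(H,K)>0$ is a Lipschitz constant for $T_1-K$ from $\|\cdot\|_H$ to $\|\cdot\|_{H^{-1}}$. Put
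$$\sigma=\mu(H)/\kappa(H,K). \tag{1.3}$$

Chen and Rockafellar [1, Thm. 2.4] assumed that $T_1-\mu_1H$ and $T_2-\mu_2H$ are monotone, with $\mu_1,\mu_2\ge0$ and $\mu(H)=\mu_1+\mu_2>0$. Taking $K=\mu_1H$ in (1.3), they showed that (1.2) with a suitable multiple $M$ of $H$ is a contraction with factor
$$1/\sqrt{1+\sigma^2}. \tag{1.4}$$
Their step size takes care of shifts by multiples of $H$, and [1, §6] treats multiples of one given antisymmetric matrix. The matrices and constants have to be supplied in advance.

Later work improved the dependence on $\sigma$ for given matrices. Nesterov and Scrimali [2] obtained iteration counts for variational inequalities that are linear rather than quadratic in the condition number. Malitsky and Tam [3] added a reflection term to (1.2) and proved linear convergence with one evaluation per step. For a closely related iteration on variational inequalities, Kotsalis, Lan and Li [4] proved the factor $1/\sqrt{1+\sigma}$ with $K=0$. Retuning the parameters in their argument gives
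$$\rho(\sigma)=\sqrt{1+\sigma^2/4}-\sigma/2. \tag{1.5}$$
We therefore regard (1.5) as known when $H$, $K$ and the constants are given.

Lower bounds of the same order are due to Azizian et al. [5] and Ibrahim et al. [6], with a sharper constant by Shugart and Altschuler [7]. These use affine problems, which $n+1$ evaluations identify completely. They do not limit the ultimate rate of a method that learns matrices in a fixed dimension. The distinction between finite-horizon and asymptotic lower bounds is studied, for optimization, by Hinder and Jiang [8].

Automatic choice of the metric has been investigated mainly for minimization. Kunstner, Portella, Schmidt and Harvey [9] use cutting planes to compete with the best diagonal metric, up to a dimension-dependent factor. Gao, Chu, Ye and Udell [10] match the best scaling of the gradient method asymptotically, and Zhang, Gao and Udell [11] carry that approach to splitting methods through envelope functions. All of these rely on an objective function. Jiang and Mokhtari [12] learn a nonsymmetric Jacobian approximation and prove global superlinear convergence for strongly monotone equations, under a Lipschitz condition on the Jacobian.

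Our main result, Theorem 5.1, needs neither an objective function nor differentiability. If $T$ is strongly monotone, a single method, told no constants, has an asymptotic factor no larger than the *infimum* of (1.5). The infimum is over all neighborhoods of $\bar x$, all metrics and all admissible shifts, the matrices being drawn from a linear space in which backward steps are feasible. Every monotone shift in that space is admissible. Example 2.3 shows that the gain over (1.4), and over (1.5) without a shift, can be arbitrarily large even when those bounds are given their best metric.

The method runs short cycles of the iteration in [3], [4]. A cycle either reduces the residual as predicted or refutes the matrices in use. Treating failures as cuts follows [9], and logarithms of determinants have measured progress in quasi-Newton theory since Byrd and Nocedal [13]. The additional ingredient here is an embedding of the metric and the nonsymmetric shift in one positive definite matrix of order $3n$. It bounds the number of failures linearly in $n$, for fixed values of the other parameters, although the unknown matrix entries may number on the order of $n^2$.

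Section 2 defines the target rate, and Section 3 analyzes a cycle. Section 4 gives a global estimate, assuming a bound on the norms of the comparison matrices. Section 5 removes all inputs. Section 6 shows that in the worst case, as the dimension grows, no deterministic method with boundedly many backward steps per evaluation has a better asymptotic factor, even if it is told the matrices.

Our rates are R-linear and are not one-step contraction factors. Backward steps are assumed exact, and the arithmetic of the matrix updates is not counted. The lower bound is exact for the class in which $T_1$ need not be monotone. Under the monotonicity assumptions of [1] it leaves a factor of two in the number of evaluations.

## 2. RATE CERTIFICATES.

Unmarked norms are Euclidean norms or the associated operator norms. A matrix $M$, symmetric or not, is called monotone if $\langle x,Mx\rangle\ge0$ for all $x$, and positive definite if this is strict for $x\ne0$. For symmetric $M$ we write $M[x]=\langle x,Mx\rangle$.

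**Basic Assumptions (B).** *The mapping $T_2:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone. The mapping $T_1$ is single-valued and Lipschitz continuous, with some constant $\kappa>0$, on the convex set $C=\operatorname{cl}\operatorname{dom}T_2$. For some $\mu>0$, the mapping $T-\mu I$ is monotone. A linear subspace $\mathcal L\subset\mathbb R^{n\times n}$ containing $I$ is given, and backward steps may use any positive definite $M\in\mathcal L$.*

The constants $\kappa$ and $\mu$ appear only in proofs. The space $\mathcal L$ may consist of all matrices, or of the block diagonal or block triangular ones if a decomposition is to be preserved. The assumptions of [1] imply (B) once $T_1$ is extended to $C$ by continuity.

**Proposition 2.1** (solvability). *Under (B), the mapping $(M+T_2)^{-1}$ is single-valued on all of $\mathbb R^n$ for every positive definite $M$. Problem (1.1) has a unique solution $\bar x$, and*
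$$\|x-\bar x\|\le\|v\|/\mu\quad\text{whenever } v\in T(x). \tag{2.1}$$

*Proof.* We use three standard facts [14, Chap. 12]. Maximal monotonicity is preserved under addition of a monotone linear mapping. A maximal monotone mapping that is strongly monotone with constant $c$ has an everywhere defined inverse with Lipschitz constant $1/c$. A monotone mapping $T$ is maximal if $T+cI$ is onto for some $c>0$.

The first assertion is then immediate. For $c>\kappa$ and any $b$, the mapping $x\mapsto(cI+T_2)^{-1}(b-T_1(x))$ is a contraction of $C$ into itself. Hence $T+cI$ is onto, $T$ is maximal, and $T$ has a unique zero. Strong monotonicity gives (2.1). □

It is convenient to absorb the Lipschitz constant into the metric. Let $0<\rho<1$ and $U\subset\mathbb R^n$. A pair $G,K\in\mathcal L$, with $G$ symmetric and positive definite, is a *$\rho$-certificate on $U$* if, for all $x,x'\in C\cap U$,
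$$\|T_1(x')-T_1(x)-K(x'-x)\|_{G^{-1}}\le\|x'-x\|_G, \tag{2.2}$$
$$\langle v'-v,x'-x\rangle\ge(\rho^{-1}-\rho)\|x'-x\|_G^2\quad\text{whenever } v\in T(x),\ v'\in T(x'), \tag{2.3}$$
and if the shift is *admissible* in the sense that
$$K+\rho G\ \text{ is monotone}. \tag{2.4}$$
The certificate is *global* if $U=\mathbb R^n$. Its *size* is $\max\{\|G\|,\|G^{-1}\|,\|K\|\}$. It remains a certificate when $\rho$ is increased. Our target is
$$\rho_*=\inf\{\rho\mid \text{there is a $\rho$-certificate on some neighborhood of }\bar x\}. \tag{2.5}$$

**Proposition 2.2** (comparison of factors). *Assume (B). Let $H,K\in\mathcal L$ with $H$ symmetric and positive definite and $K$ monotone. Let $\sigma>0$ be given by (1.3) for constants valid on $U$. Then $(\kappa(H,K)H,K)$ is a $\rho(\sigma)$-certificate on $U$, and*
$$\rho(\sigma)<\min\big\{1/\sqrt{1+\sigma^2},\ 1/\sqrt{1+\sigma}\big\}.$$
*In particular, $(\kappa I,0)$ is a global certificate and $\rho_*<1$.*

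*Proof.* The number $\rho=\rho(\sigma)$ solves $\rho^{-1}-\rho=\sigma$. Conditions (2.2) and (2.3) thus restate the meaning of the constants, and (2.4) holds because $K$ is monotone. The inequality follows from $\rho^{-2}=1+\sigma\rho^{-1}$ and $\rho^{-1}>\max\{1,\sigma\}$. □

**Example 2.3** (effect of a shift). On $\mathbb R^2$, with $\mathcal L$ the space of all matrices, take $T_2=0$ and $T_1(x)=x+x_++\omega Jx$. Here $x_+$ is the componentwise positive part, $J$ is rotation by a right angle, and $\omega>0$. This mapping is not differentiable at $\bar x=0$. The pair $G=\frac12I$, $K=\frac32I+\omega J$ shows that $\rho_*\le\rho(2)=\sqrt2-1$ for every $\omega$.

Now take any $H$ and any symmetric $K$. On the negative quadrant $T_1=I+\omega J$, so $\mu(H)H\preceq I$. Since the norm of a matrix is at least that of its antisymmetric part,
$$\kappa(H,K)\ge\omega\|H^{-1/2}JH^{-1/2}\|=\omega/\sqrt{\det H}\ge\omega\mu(H).$$
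Thus $\sigma\le1/\omega$, and the corresponding factors (1.4) and (1.5) tend to $1$ as $\omega\to\infty$.

## 3. SELF-CHECKING CYCLES.

The usual convergence proofs apply strong monotonicity between an iterate and $\bar x$, where it cannot be tested. We need a proof that involves only computed points.

Let $H,K\in\mathcal L$ and $r\in(0,1)$, with $H$ symmetric and positive definite and $K+rH$ monotone. Write $\widetilde T_1=T_1-K$. A *cycle* of $m\ge1$ steps starts from a pair $(x_0,v_0)$ with $v_0\in T(x_0)$ and $T_1(x_0)$ known. We call $v_0$ its *residual*. With $s_0=f_0=0$, the cycle solves
$$0\in T_1(x_{k-1})+r^2f_{k-1}+(2rH+K)(x_k-x_{k-1})+T_2(x_k) \tag{3.1}$$
for $k=1,\dots,m$, and sets
$$s_k=x_k-x_{k-1},\qquad f_k=\widetilde T_1(x_k)-\widetilde T_1(x_{k-1}),\qquad v_k=f_k-r^2f_{k-1}-2rHs_k .$$
It then forms $\hat x=\Theta^{-1}\sum_{k=1}^m r^{-2k}x_k\in C$, where $\Theta=\sum_{k=1}^m r^{-2k}$, and determines $p$ and $w$ from
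$$0\in T_1(\hat x)+(2H+K)(p-\hat x)+T_2(p),\qquad w=\widetilde T_1(p)-\widetilde T_1(\hat x)+2H(\hat x-p). \tag{3.2}$$

Both implementation matrices are positive definite and lie in $\mathcal L$. By construction $v_k\in T(x_k)$ and $w\in T(p)$. The cost is $m+2$ evaluations and $m+1$ backward steps.

The cycle *passes* if
$$\|\widetilde T_1(x')-\widetilde T_1(x)\|_{H^{-1}}\le\|x'-x\|_H \tag{3.3}$$
for the pairs $(x,x')=(x_{k-1},x_k)$, $1\le k\le m$, and $(x,x')=(\hat x,p)$, and if
$$\langle v_k-w,x_k-p\rangle\ge(r^{-1}-r)\|x_k-p\|_H^2\quad\text{for }k=0,\dots,m. \tag{3.4}$$
Otherwise it *fails*.

**Proposition 3.1** (residual reduction). *If the cycle passes and $4r^m\le1-r$, then*
$$\|w\|_{H^{-1}}\le\frac{4r^m}{1-r}\,\|v_0\|_{H^{-1}}.$$

*Proof.* We begin with the energy argument of [3], [4], centered at $p$. Put $d_k=x_k-p$, $\sigma=r^{-1}-r$, and
$$E_k=r^{-1}\|d_k\|_H^2-\langle f_k,d_k\rangle+\tfrac r2\|s_k\|_H^2 .$$
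By (3.3) we have $\langle f_k,d_k\rangle\le\frac r2\|s_k\|_H^2+\frac1{2r}\|d_k\|_H^2$, so $E_k\ge0$. The definition of $v_k$ gives
$$\langle v_k,d_k\rangle=\langle f_k,d_k\rangle-r^2\langle f_{k-1},d_{k-1}\rangle-r^2\langle f_{k-1},s_k\rangle-r\big(\|d_k\|_H^2-\|d_{k-1}\|_H^2+\|s_k\|_H^2\big).$$
Again by (3.3), $-r^2\langle f_{k-1},s_k\rangle\le\frac{r^3}2\|s_{k-1}\|_H^2+\frac r2\|s_k\|_H^2$. Together with (3.4) this yields
$$\langle w,d_k\rangle\le\langle v_k,d_k\rangle-\sigma\|d_k\|_H^2\le r^2E_{k-1}-E_k\qquad(1\le k\le m).$$
Multiplying by $r^{-2k}$ and summing, we get
$$\Theta\langle w,\hat x-p\rangle\le E_0=r^{-1}\|d_0\|_H^2. \tag{3.5}$$

By (3.2) and (3.3), $\|w-2H(\hat x-p)\|_{H^{-1}}\le\|\hat x-p\|_H$. Squaring and expanding gives $\|w\|_{H^{-1}}^2\le4\langle w,\hat x-p\rangle$. Also $\Theta\ge r^{-2m}$, and (3.4) for $k=0$ implies $\sigma\|d_0\|_H\le\|v_0-w\|_{H^{-1}}$. Since $\sigma\sqrt r\ge1-r$, we conclude from (3.5) that
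$$\|w\|_{H^{-1}}\le\frac{2r^m}{1-r}\big(\|v_0\|_{H^{-1}}+\|w\|_{H^{-1}}\big).$$
The coefficient is at most $\frac12$, and the claim follows. □

## 4. GLOBAL CONVERGENCE WITH UNKNOWN MATRICES.

Fix a tolerance $\delta\in(0,1]$ and a size bound $\Lambda\ge2$. Put $\tau=e^\delta$ and $\Gamma=8\Lambda^3/\delta$. A *level* is a number $a>0$, to be thought of as a guess for $\ln(1/\rho)$.

Let $\mathcal W(a)$ be the set of symmetric matrices
$$W=\begin{pmatrix}Z&A^\top\\ A&G\end{pmatrix},\qquad A=\begin{pmatrix}-K&I\end{pmatrix},\quad Z\in\mathbb R^{2n\times2n}, \tag{4.1}$$
such that $G,K\in\mathcal L$, the matrix $K+e^{-a}G$ is monotone, and $\Gamma^{-1}I\preceq W\preceq\Gamma I$. This set is compact and convex. The Schur complement inequality $Z\succeq A^\top G^{-1}A$ says that
$$\|y-Ks\|_{G^{-1}}^2\le Z[s,y]\quad\text{for all }s,y\in\mathbb R^n. \tag{4.2}$$

Given points $x,x'$, put $s=x'-x$ and $y=T_1(x')-T_1(x)$. A *cut* is one of the following linear constraints on $W$, where $v\in T(x)$ and $v'\in T(x')$ in the second:
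$$Z[s,y]\le\tau G[s], \tag{4.3}$$
$$2\sinh(a)\,G[s]\le\langle v'-v,s\rangle. \tag{4.4}$$

**Proposition 4.1** (lifting of certificates). *Every set $\mathcal W(a)$ is nonempty. If there is a $\rho$-certificate on $U$ of size at most $\Lambda$, and $a\le\ln(1/\rho)$, then some $W\in\mathcal W(a)$ satisfies all cuts formed from points of $U$.*

*Proof.* Let $(G,K)$ be the certificate. Writing $f=y-Ks$, define $Z$ by
$$Z[s,y]=(1+\tfrac\delta2)\|f\|_{G^{-1}}^2+\tfrac\delta2\|s\|_G^2 .$$
Then (2.2) implies (4.3), because $1+\delta\le\tau$. Conditions (2.3) and (2.4) imply (4.4) and the monotonicity of $K+e^{-a}G$. The quadratic form of (4.1) is
$$W[s,y,u]=\|f+Gu\|_{G^{-1}}^2+\tfrac\delta2\big(\|f\|_{G^{-1}}^2+\|s\|_G^2\big),$$
which lies between $\delta/(2\Lambda)$ and $\Lambda$ times $\|(s,f,f+Gu)\|^2$.

The linear mapping $(s,y,u)\mapsto(s,f,f+Gu)$ and its inverse have norm at most $2\Lambda$, since for each of them the squared norms of the blocks add up to at most $3+3\Lambda^2\le4\Lambda^2$. Hence $\Gamma^{-1}I\preceq W\preceq\Gamma I$. This bound uses only the size of $(G,K)$, so the same construction applied to $(I,0)$ gives an element of every $\mathcal W(a)$. □

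With a level $a$ we associate
$$b=a/\tau^2,\qquad r=e^{-b},\qquad \ell(a)=\Big\lceil\frac2\delta\Big(2+\frac{\ln(4+4/b)}{b}\Big)\Big\rceil,\qquad m=\ell(a)-2. \tag{4.5}$$

**Procedure $\Pi(\delta,\Lambda)$.** A *current pair* $(x,v)$ with $v\in T(x)$ is maintained. Start at level $a=1/\delta$ with no cuts, and repeat the following steps.

1. If no element of $\mathcal W(a)$ satisfies the stored cuts, replace $a$ by $a/\tau$ and discard the cuts.
2. Let $W$ maximize $\det W$ over the elements of $\mathcal W(a)$ that satisfy the stored cuts. Read off $G$ and $K$ from (4.1).
3. Run cycles from the current pair with $H=\tau G$, this $K$, and $r,m$ from (4.5). After each pass, make $(p,w)$ the current pair.
4. At the first failure, keep the current pair and store one cut: (4.3) for points violating (3.3), or (4.4) for pairs violating (3.4). Return to step 1.

An initial pair is obtained from one backward step and one evaluation, which we leave out of the count. Step 2 is a standard convex problem [15] and makes no calls to $T_1$ or $T_2$. The cycles are well defined, because $r\tau\ge e^{-a}$ makes $K+rH$ monotone.

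From $1/(1-r)\le1+1/b$ and $1-\delta/2\ge1/\tau$ we have
$$\ln\frac{4r^m}{1-r}\le-\ell(a)b+2b+\ln(4+4/b)\le-\ell(a)b\,(1-\tfrac\delta2)\le-\ell(a)a/\tau^3 .$$
By Proposition 3.1, every passing cycle therefore satisfies
$$\|w\|_{G^{-1}}\le e^{-\ell(a)a/\tau^3}\|v_0\|_{G^{-1}}. \tag{4.6}$$

**Proposition 4.2** (progress from a failure). *Let $W$ and $W_+$ be consecutive maximizers at the same level, and put $\Delta=\ln\det W-\ln\det W_+$. Then*
$$\Delta\ge\delta^2/12,\qquad \|v\|_{G_+^{-1}}\le e^{(1+\Delta)/2}\|v\|_{G^{-1}}\quad\text{for all }v.$$

*Proof.* Let $\lambda_1\le\dots\le\lambda_{3n}$ be the eigenvalues of $W^{-1}W_+$, so that $\lambda_1W\preceq W_+\preceq\lambda_{3n}W$. The matrix $W_+$ belongs to the convex set over which $W$ maximizes $\ln\det$. Hence $\operatorname{tr}W^{-1}(W_+-W)\le0$, and
$$\Delta=-\sum_i\ln\lambda_i\ge\sum_i\psi(\lambda_i),\qquad \psi(\lambda)=\lambda-1-\ln\lambda\ge0. \tag{4.7}$$

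Suppose the new cut came from a violation of (3.3). Then $s\ne0$, and (4.2) with $H=\tau G$ gives $Z[s,y]>\tau^2G[s]$. As $W_+$ satisfies the cut,
$$\lambda_1\tau^2G[s]<Z_+[s,y]\le\tau G_+[s]\le\tau\lambda_{3n}G[s],$$
so $\lambda_{3n}/\lambda_1>\tau$.

Suppose instead that it came from a violation of (3.4). Again $s\ne0$, and
$$2\sinh(a)\,G_+[s]\le\langle v'-v,s\rangle<2\sinh(a/\tau^2)\,\tau G[s]\le2\sinh(a)\,G[s]/\tau,$$
so $\lambda_1<1/\tau$.

In both cases some eigenvalue has $|\ln\lambda_i|\ge\delta/2$. Now $\psi(e^{\pm t})$ is increasing in $t\ge0$ and is at least $t^2/3$ for $0\le t\le1$. Thus (4.7) gives $\Delta\ge\delta^2/12$. Finally, $G_+^{-1}\preceq\lambda_1^{-1}G^{-1}$ and $\ln(1/\lambda_1)\le1+\psi(\lambda_1)\le1+\Delta$. □

**Theorem 4.3** (global rate estimate). *Assume (B), and run $\Pi(\delta,\Lambda)$ for $N$ evaluations from a pair $(x^0,v^0)$. Suppose that $e^{-1/\delta}\le\rho<1$ and that there is a $\rho$-certificate of size at most $\Lambda$ on a set containing the points generated, for instance a global one. Then the current pair $(x,v)$ satisfies*
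$$\mu\|x-\bar x\|\le\|v\|\le\rho^{\,e^{-4\delta}(N-N_0)}\|v^0\|,\qquad N_0=\frac{c\,n\ln(\Lambda/\delta)}{\delta^5(1-\rho)}\,\ln\frac2{1-\rho}, \tag{4.8}$$
*where $c$ is an absolute constant. No level below $\tau^{-1}\ln(1/\rho)$ is used, and step 2 is executed at most $c\,n\,\delta^{-4}\ln(\Lambda/\delta)\ln\frac2{1-\rho}$ times.*

*Proof.* Put $\alpha=\ln(1/\rho)$ and $a_i=\delta^{-1}\tau^{-i}$. Let $i_*$ be the first index with $a_{i_*}\le\alpha$. Since $\alpha\le a_0$, we have $a_{i_*}\ge\alpha/\tau$. By Proposition 4.1, the procedure never goes beyond level $a_{i_*}$.

Consider one level $a_i$. On $\mathcal W(a_i)$ the function $\ln\det$ varies by at most $6n\ln\Gamma$. By Proposition 4.2, the number of maximizers used at this level is at most
$$F=1+72\,n\,\delta^{-2}\ln\Gamma .$$
Each maximizer accounts for at most one failed or unfinished cycle. All but at most $F\ell(a_i)$ of the evaluations at this level therefore belong to passing cycles, where (4.6) applies.

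By Proposition 4.2, the changes of maximizer together multiply the norm $\|v\|_{G^{-1}}$ by at most $\exp(F/2+3n\ln\Gamma)$. Converting from the Euclidean norm at the start of the level, and back at its end, costs a factor of at most $\Gamma$. The product of these factors is at most $e^F$. Combining the levels, we obtain
$$\|v\|\le\|v^0\|\exp\Big((i_*+1)F-\alpha\tau^{-4}\Big[N-F\sum_{i\le i_*}\ell(a_i)\Big]\Big).$$
This gives the bound on $\|v\|$ in (4.8) for any
$$N_0\ge F\Big[\sum_{i\le i_*}\ell(a_i)+\tau^4(i_*+1)/\alpha\Big]. \tag{4.9}$$

To estimate (4.9), write $\chi=1/(1-\rho)$ and note that $1/\alpha\le\chi$. With absolute implied constants,
$$F=O\big(n\delta^{-2}\ln(\Lambda/\delta)\big),\qquad i_*+1\le2+\delta^{-1}\ln(\chi/\delta)=O(\delta^{-2}\ln2\chi),$$
$$\ell(a_i)=O\big(\delta^{-1}(1+a_i^{-1}\ln2\chi)\big),\qquad \sum_{i\le i_*}a_i^{-1}\le\frac{\tau\chi}{1-1/\tau}=O(\chi/\delta).$$
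The bracket in (4.9) is thus $O(\delta^{-3}\chi\ln2\chi)$, as required. Step 2 is executed at most $(i_*+1)F$ times. The first inequality in (4.8) is (2.1). □

The procedure is told neither $\rho$ nor the certificate, so (4.8) holds for all eligible certificates at once. Their conditioning enters only through $\ln\Lambda$, in a term that does not depend on the accuracy sought.

## 5. THE ULTIMATE RATE.

We now remove the inputs $\delta$ and $\Lambda$. The *full method* proceeds in stages $j=1,2,\dots$. Stage $j$ runs $\Pi(1/j,\,j+1)$ afresh for $2^j$ evaluations. It starts from the *best pair*, meaning the one with the smallest Euclidean residual norm among those that have been current so far. Let $(z_N,w_N)$ be the best pair after $N$ evaluations in all.

**Theorem 5.1** (rate of the best metric and shift). *Under (B), from any initial pair, the full method satisfies*
$$\limsup_{N\to\infty}\|z_N-\bar x\|^{1/N}\le\limsup_{N\to\infty}\|w_N\|^{1/N}\le\rho_* . \tag{5.1}$$
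*It takes at most one backward step per evaluation. On a given problem, the first $N$ evaluations involve $O(\ln^6N)$ determinant maximizations.*

*Proof.* Constants in this proof may depend on the problem, the initial pair and the certificate under discussion. We may assume that no $w_N$ vanishes. Let $R_j$ be the residual norm at the start of stage $j$.

Suppose first that a fixed $\rho$-certificate is valid on all points generated in all sufficiently late stages. For large $j$, its size is at most $j+1$ and $\rho\ge e^{-j}$. Theorem 4.3 then applies with $N_0=O(j^6)$. After $t$ evaluations of stage $j$, the current residual has norm at most
$$R_j\exp\big(-e^{-4/j}\,t\ln(1/\rho)+O(j^6)\big). \tag{5.2}$$
The first $N$ evaluations involve $O(\ln N)$ stages, and $e^{-4/j}\to1$. Chaining these estimates gives
$$\ln\|w_N\|\le-N\ln(1/\rho)+o(N). \tag{5.3}$$

This applies in particular to the global certificate $(\kappa I,0)$. By (5.3), (5.2) and (2.1), there is a constant $c>0$ such that, for large $j$, every cycle of stage $j$ starts within $\exp(-c2^j)$ of $\bar x$. Theorem 4.3 also shows that the levels in these stages are bounded away from zero, so their cycles have $O(j)$ steps. It further bounds the number of maximizations in stage $j$ by $O(j^5)$, which proves the last assertion.

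We next show that all points of late cycles, including failing ones, are close to $\bar x$. In stage $j$ we have $\Gamma=8j(j+1)^3$, $r\ge e^{-j}$, and $\|G\|,\|G^{-1}\|,\|K\|\le\Gamma$. Each step (3.1) or (3.2) has the form
$$0\in T_1(x)+g+M(x^+-x)+T_2(x^+),$$
where $g$ is $r^2f_{k-1}$ or $0$, $\|M\|\le7\Gamma$, and $\langle Mu,u\rangle\ge e^{-j}\Gamma^{-1}\|u\|^2$ for all $u$. Because $-T_1(\bar x)\in T_2(\bar x)$ and $T_2$ is monotone,
$$\langle M(x^+-\bar x),x^+-\bar x\rangle\le\langle M(x-\bar x)-T_1(x)+T_1(\bar x)-g,\ x^+-\bar x\rangle .$$
If the earlier points of the cycle lie within $d$ of $\bar x$, then so do their averages, and $\|g\|\le2(\kappa+\Gamma)d$. It follows that
$$\|x^+-\bar x\|\le e^j\Gamma(9\Gamma+3\kappa)\,d=e^{O(j)}d .$$
All points of stage $j$ therefore lie within $\exp(O(j^2)-c2^j)$ of $\bar x$, and this distance tends to zero.

Consequently (5.3) holds for every certificate on a neighborhood of $\bar x$. Taking the infimum over $\rho$ and using (2.1), we get (5.1). The count of backward steps is clear from the definition of a cycle. □

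**Corollary 5.2** (special rate estimates). *Assume (B) and use the full method.*

(a) *Let $H\in\mathcal L$ be any symmetric, positive definite matrix such that $T_1-\mu_1H$ and $T_2-\mu_2H$ are monotone, with $\mu_1,\mu_2\ge0$ and $\mu_1+\mu_2>0$. Let $\tilde\kappa_1>0$ be a Lipschitz constant for $T_1-\mu_1H$ from $\|\cdot\|_H$ to $\|\cdot\|_{H^{-1}}$. Then, with $\sigma=(\mu_1+\mu_2)/\tilde\kappa_1$,*
$$\limsup_{N\to\infty}\|z_N-\bar x\|^{1/N}\le\rho_*\le\rho(\sigma)<1/\sqrt{1+\sigma^2}.$$

(b) *If $T_1$ is strictly differentiable at $\bar x$ relative to $C$, with a monotone derivative $K\in\mathcal L$, then $\|z_N-\bar x\|^{1/N}\to0$.*

*Proof.* For (a), apply Proposition 2.2 with $K=\mu_1H$. In (b), strict differentiability means that for every $\varepsilon>0$ the mapping $T_1-K$ has Lipschitz constant $\varepsilon$ on a neighborhood of $\bar x$ in $C$. Hence $\rho_*\le\rho(\mu/\varepsilon)$ for every $\varepsilon$, and $\rho_*=0$. □

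Part (a) is the comparison with [1, Thm. 2.4]. Part (b) gives R-superlinear convergence with an arbitrary maximal monotone $T_2$. It assumes less than [12], but it does not supply the explicit superlinear bound obtained there.

## 6. LOWER BOUNDS.

In this section a *method* is any deterministic rule that learns about the problem through two kinds of calls. A forward call returns $T_1(x)$ at a chosen $x$. A backward call returns $(M+T_2)^{-1}(b)$ for a chosen $b$ and any chosen positive definite $M$. At most $q$ backward calls occur before the first forward call or between consecutive ones. After its $N$th forward call, the method names a point $z_N$. The method of Section 5 is of this kind with $q=1$.

We use the resisting oracles of Nemirovsky and Yudin [16] and tridiagonal chains of the kind found in [17] and [6]. A chain is used up after at most $n$ calls, so we insert new chains at ever smaller scales. Logarithmic cutoffs make the resulting loss in the constants arbitrarily small.

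**Theorem 6.1** (sharpness of the factor). *Let $0<\rho'<\rho<1$, and let $q\ge0$ be an integer. There are scalars $g>0$ and $k$, and an integer $n_0$, with the following property. For every $n\ge n_0$ and every method, some problem satisfying (B) with $C=\mathbb R^n$ has $(gI,kI)$ as a global $\rho$-certificate and yet*
$$\liminf_{N\to\infty}\|z_N-\bar x\|^{1/N}\ge\rho'.$$
*When $\rho'=\rho^2$, this can be arranged with $T_2=0$, so that $T_1$ is strongly monotone.*

*Proof.* The numbers $r\in(0,1)$ and $\eta>0$ will be chosen at the end, independently of $n$. Put
$$\sigma=r^{-1}-r,\qquad \beta=e^{1/\eta},\qquad m=\lfloor n/(q+3)\rfloor,$$
and take $n$ large enough that $m\ge2$. All balls $\mathbb B(c,R)$ below are open.

Let $\phi(t)$ equal $1$ on $[0,1]$, $1-\eta\ln t$ on $[1,\beta]$, and $0$ beyond $\beta$. Define $\Phi_R(x)=\phi(\|x\|/R)\,x$. Almost everywhere, the Jacobian of $\Phi_R$ is within $\eta$ of $\phi(\|x\|/R)I$, and the gradient of $\phi(\|x\|/R)$ has norm at most $\eta/R$.

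*One scale.* Given a center $c$, a radius $R$ and orthonormal vectors $u_1,\dots,u_m$, define
$$S=\sum_{i=1}^{m-1}u_{i+1}u_i^\top,\qquad h_i=\tfrac14(1-r)R\,r^i\big[1-(-r^2)^{m+1-i}\big]\quad(0\le i\le m+1),\qquad h=\sum_{i=1}^mh_iu_i .$$
The roots of $t^2+\sigma t-1$ are $r$ and $-1/r$, so $\sigma h_i+h_{i+1}-h_{i-1}=0$. Since $h_{m+1}=0$, we have
$$(\sigma I+S^\top-S)h=h_0u_1. \tag{6.1}$$
Moreover, $0<h_0\le R$ and $\|h\|\le R/2$. Put
$$c'=c+h,\qquad R'=\gamma R,\qquad \gamma=(1-r)r^m/(4\beta^2).$$
Then $h_m\ge\beta^2R'$ and $\mathbb B(c',\beta^2R')\subset\mathbb B(c,R)$. Define
$$\Psi(x)=\Phi_R(x-c)-\Phi_{\beta R'}(x-c'),$$
$$P(x)=S\Psi(x)+h_0\,\phi(\|x-c\|/R)\,u_1,\qquad Q(x)=S^\top\Psi(x).$$

These Lipschitz mappings vanish outside $\mathbb B(c,\beta R)$. On $\mathbb B(c',\beta R')$ they are constant, with $\Psi=h$ and, by (6.1), $Q-P=-\sigma h$.

The Jacobian of $\Psi$ is that of its first term outside $\mathbb B(c',\beta^2R')$, and equals $I-\nabla\Phi_{\beta R'}(x-c')$ inside. Almost everywhere it is therefore within $\eta$ of $tI$ for some $t\in[0,1]$. Since $\|S\|\le1$ and $S^\top-S$ is antisymmetric, almost everywhere
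$$\|\nabla P\|\le1+2\eta,\qquad\|\nabla Q\|\le1+\eta,\qquad \nabla Q-\nabla P+3\eta I\ \text{ is monotone}. \tag{6.2}$$

*All scales.* Start from $c_0=0$ and $R_0=1$. Repeat the construction with a new orthonormal family each time, taking $(c_{j+1},R_{j+1})=(c_j',R_j')$, and call the resulting mappings $P_j,Q_j$. The balls $U_j=\mathbb B(c_j,\beta R_j)$ satisfy $\operatorname{cl}U_{j+1}\subset U_j$ and shrink to a point $\bar x$. Set
$$T_1=(\sigma-1-\eta)I-\sum_{j\ge0}P_j,\qquad T_2=(1+\eta)I+\sum_{j\ge0}Q_j . \tag{6.3}$$

The series converge uniformly, their terms being $O(R_j)$. The Jacobians of $P_j$ and $Q_j$ vanish almost everywhere outside $U_j\setminus U_{j+1}$. These sets are disjoint, so the partial sums also satisfy (6.2). The corresponding Lipschitz and monotonicity bounds pass to the limit.

Thus $T_2$ is continuous and monotone, hence maximal. The mapping $T_1-(\sigma-1-\eta)I$ has Lipschitz constant $1+2\eta$, and $T-(\sigma-3\eta)I$ is monotone. Finally,
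$$T(\bar x)=\sigma\bar x-\sigma\sum_{j\ge0}(c_{j+1}-c_j)=0 .$$

*Choice of the orthonormal families.* Divide the run into phases $j=0,1,\dots$. Each consists of $m-1$ forward calls, the backward calls preceding them, and the points named after them. We *record* the arguments of forward calls, the answers to backward calls, and the named points.

In phase $j$, choose $u_i$ just after the argument of its $i$th forward call is recorded, and choose $u_m$ when the phase is over. Each is to be a unit vector orthogonal to its predecessors and to $x-c_j$ for every $x$ recorded so far in the phase. This imposes at most $(m-1)(q+3)<n$ linear conditions, so the choice is possible.

When $i$ of these vectors have been chosen, let $S_i=\sum_{1\le l<i}u_{l+1}u_l^\top$. Answer the calls from a provisional version of (6.3), in which terms with index greater than $j$ are omitted and, in $P_j$ and $Q_j$, the objects $S$ and $\Psi$ are replaced by $S_i$ and $\Phi_{R_j}(\,\cdot-c_j)$. The vector $u_1$ is available whenever a forward call must be answered. The provisional $T_2$ is continuous and monotone by the same Jacobian bound, so backward calls have unique answers.

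These answers agree with the final mappings (6.3). Indeed, any $x$ recorded in phase $j$ has $x-c_j\perp u_m$, and hence
$$\|x-c_{j+1}\|\ge h_m\ge\beta^2R_{j+1}. \tag{6.4}$$
At such a point all later terms vanish, and $\Psi(x)=\Phi_{R_j}(x-c_j)$ is a multiple of $x-c_j$.

If $x$ is the $i$th forward argument, then $x-c_j$ is orthogonal to $u_i,\dots,u_m$, so $S\Psi(x)=S_i\Psi(x)$ and $S^\top\Psi(x)=S_i^\top\Psi(x)$. If $x$ is a backward answer given when $i$ vectors had been chosen, then $x-c_j$ is orthogonal to $u_{i+1},\dots,u_m$, so $S^\top\Psi(x)=S_i^\top\Psi(x)$. Thus $x$ also solves the backward problem for the final $T_2$, whose solution is unique.

If $z_N$ is named in phase $j$, then $j\le N/(m-1)$. From (6.4) and $\bar x\in U_{j+1}$ we get $\|z_N-\bar x\|\ge(\beta^2-\beta)\gamma^{j+1}$. Therefore
$$\liminf_{N\to\infty}\|z_N-\bar x\|^{1/N}\ge\gamma^{1/(m-1)}, \tag{6.5}$$
and the right side tends to $r$ as $n\to\infty$.

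*Choice of constants.* Take $r\in(\rho',\rho)$, $g=1+2\eta$ and $k=\sigma-1-\eta$. Then (2.2) holds. For small $\eta$ we have
$$\sigma-3\eta\ge g(\rho^{-1}-\rho),\qquad k+\rho g\ge r^{-1}-1-\eta\ge0,$$
which give (2.3) and (2.4). The first assertion now follows from (6.5).

For the second assertion, use the splitting $T+0$ of the same $T$. Forward calls are answered with the sum of the two provisional mappings, which is correct as shown above, and backward calls with $M^{-1}b$. Condition (2.2) holds with $g=2+3\eta$ and $k=\sigma$, and (2.4) is clear. Since
$$\rho^{-2}-\rho^2=(\rho^{-1}+\rho)(\rho^{-1}-\rho)>2(\rho^{-1}-\rho),$$
we can choose $r>\rho^2$, and then $\eta$, so that $\sigma-3\eta\ge g(\rho^{-1}-\rho)$. Again (6.5) applies. □

The certificate in Theorem 6.1 does not depend on the method, so the bound covers methods that are told it in advance. Together with Theorem 5.1, this shows that $\rho$ is exactly the best asymptotic factor that such methods can guarantee, in all dimensions, for the problems satisfying (B) with $\rho_*\le\rho$.

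A single chain also shows that the delay $N_0$ in Theorem 4.3 must grow with the dimension.

**Proposition 6.2** (necessity of a delay). *Let $n\ge6$, $m=\lfloor n/3\rfloor$ and $\mathcal L=\mathbb R^{n\times n}$. For every method there is an affine problem with $T_2=0$ that has a global $e^{-1}$-certificate of size at most $n$ and satisfies $\|T(z_{m-1})\|\ge\|T(0)\|/(4m)>0$.*

*Proof.* Take $r=1-1/m$, so that $2/m\le\sigma\le3/2$ and $r^m\ge1/4$. With $c=0$ and $R=1$, let
$$T_1(x)=Kx-h_0u_1,\qquad K=\sigma I+S^\top-S.$$
Choose the vectors $u_i$ as in one phase of the preceding proof. Backward calls reveal nothing and need not be recorded.

The pair $(\frac\sigma3I,K)$ is a certificate of the required kind, because $e-e^{-1}<3$. By (6.1) the solution is $h$. Since $z_{m-1}\perp u_m$ and $h_m\ge r^mh_0/2$,
$$\|T(z_{m-1})\|\ge\sigma\|z_{m-1}-h\|\ge\sigma h_m\ge h_0/(4m)=\|T(0)\|/(4m).\qquad\square$$

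For $\delta=1$, $\rho=e^{-1}$ and $\Lambda=n$, any method obeying the residual estimate in (4.8) must therefore have $N_0\ge n/3-O(\ln n)$, while Theorem 4.3 gives $N_0=O(n\ln n)$. We do not claim that the dependence of $N_0$ on $\delta$ or on $1-\rho$ is optimal.
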